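\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\iset}[1]{\mathcal{#1}}

\title{A Short Proof of the Characterisation of the\\ Constrained Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained minimum distance compares two data sets through the averages of given features. Tatti proved that it is a Mahalanobis distance and that, up to scale, no other Mahalanobis distance has two natural invariance properties. We give a shorter proof of this result under the same assumptions. Every feature function is a linear image of the identity matrix, so a single substitution replaces the entry-by-entry construction of a bilinear form that takes up most of the original uniqueness proof. The Mahalanobis formula follows from one orthogonal projection. We also give short proofs of the corresponding results for binary data.
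\end{abstract}

\section{Introduction}
Our subject is the following question: if two data sets are compared through the averages of some features, how should the differences of these averages be weighted? \citet{tatti07} answered it with the \emph{constrained minimum (CM) distance}. His main result has two parts. The CM distance, although defined geometrically, is the Mahalanobis distance given by the covariance of the features under the uniform distribution (his Theorem~1). Moreover, two invariance assumptions force this choice of weights (his Theorem~7).

The original proofs work with individual matrix entries. The first uses Lagrange multipliers and computes a block of the inverse of a bordered matrix. The second applies the invariance assumptions to a series of auxiliary features, in order to show that all entries of the unknown weight matrix come from one bilinear form. We will prove both parts without these steps.

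A small example shows the idea. Let the possible samples be $1$, $2$, and $3$, and consider the three features that indicate which sample was seen. Any feature $f$ is their linear combination, with coefficients $f(1)$, $f(2)$, and $f(3)$. A weighting rule that respects linear maps is therefore determined by the one $3\times3$ matrix that it assigns to the indicators. If the names of the samples are irrelevant, this matrix has one value on the diagonal and one off it. A feature with mean zero sees only the difference of these two values, and so nothing but the scale is left to choose. The general proof follows this outline.

Section~\ref{sec:cm} defines the distance and states the two parts of the main result. Section~\ref{sec:bin} treats binary data. We compare our arguments with earlier ones in Section~\ref{sec:related} and close in Section~\ref{sec:concl}. All proofs are in the Appendix, and none of them relies on a cited result.

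\section{The CM Distance}
\label{sec:cm}
We first write the definition in matrix notation and state the Mahalanobis formula. We then turn to uniqueness.

\subsection{Definition and Evaluation}
Let $\Omega=\{1,\ldots,n\}$ be the \emph{sample space}. A \emph{data set} $D_i$ is a non-empty finite multiset of points of $\Omega$, and $p_i\in\real^n$ is its empirical distribution. A \emph{feature function} is a map $S:\Omega\to\real^N$. We identify it with the $N\times n$ matrix whose columns are the vectors $S(\omega)$. The \emph{frequency} $\theta_i=S(D_i)$ is the average of $S$ over $D_i$, so that $\theta_i=Sp_i$.

Write $\one\in\real^n$ for the column of ones. Let $u_i$ be the shortest vector of the \emph{constrained space}
\[
\mathcal{C}(S,D_i)=\{u\in\real^n \mid Su=\theta_i,\ \one^Tu=1\}.
\]
The CM distance is
\[
d_{CM}(D_1,D_2\mid S)=\sqrt n\,\norm{u_1-u_2}.
\]

Let $\mu=S\one/n$ and $\Cov[S]$ be the mean and the covariance matrix of $S$ under the uniform distribution on $\Omega$. The centred feature function $\bar S=S-\mu\one^T$ satisfies
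\begin{equation}
\label{eq:centre}
\bar S\one=0,\qquad \bar S\bar S^T=n\Cov[S],\qquad \bar S(p_1-p_2)=\theta_1-\theta_2 .
\end{equation}

\begin{theorem}[Tatti's Theorem 1]
\label{thr:formula}
If $\Cov[S]$ is invertible, then
\[
d_{CM}(D_1,D_2\mid S)^2=(\theta_1-\theta_2)^T\Cov[S]^{-1}(\theta_1-\theta_2).
\]
\end{theorem}

Thus $O(N^3)$ operations suffice once the frequencies and the covariance matrix are known.

\begin{example}
\label{ex:three}
Take $n=3$, $S=[0,1,2]$, $D_1=\{3\}$, and $D_2=\{1\}$. The shortest vectors are $u_1=(-\frac16,\frac13,\frac56)$ and $u_2=(\frac56,\frac13,-\frac16)$, so the squared distance is $3\cdot2=6$. Since $\bar S=[-1,0,1]$ and $\Cov[S]=\frac23$, the formula gives the same value, $2^2\cdot\frac32$.
\end{example}

\subsection{Characterisation by Invariance}
Suppose that $C$ assigns a symmetric $N\times N$ matrix $C(S)$ to every feature function $S:\Omega\to\real^N$, for every $N$. The matrix may be singular. A distance $d$ is of \emph{Mahalanobis type} if, whenever $C(S)$ is invertible, $d(D_1,D_2\mid S)$ is a non-negative real number and
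\[
d(D_1,D_2\mid S)^2=(\theta_1-\theta_2)^TC(S)^{-1}(\theta_1-\theta_2).
\]
In our notation Tatti's assumptions read as follows.
\begin{enumerate}
\item\label{as:affine} For every $M\times N$ matrix $A$ and every $b\in\real^M$ we have
\[
C(AS+b\one^T)=AC(S)A^T.
\]
\item\label{as:swap} For every transposition $\sigma$ of $\Omega$ we have
\[
d(\sigma(D_1),\sigma(D_2)\mid S\circ\sigma)=d(D_1,D_2\mid S).
\]
\end{enumerate}
We require Assumption~\ref{as:swap} only when both of its sides are defined.

\begin{theorem}[Tatti's Theorem 7]
\label{thr:unique}
Let $d$ be a distance of Mahalanobis type that satisfies Assumptions~\ref{as:affine} and~\ref{as:swap}. There is a constant $c>0$ such that
\[
d(\cdot,\cdot\mid S)=c\,d_{CM}(\cdot,\cdot\mid S)
\]
for every $S$ for which $C(S)$ is invertible.
\end{theorem}

The proof lets $S$ play the part of the matrix $A$ in Assumption~\ref{as:affine}. The $n\times n$ identity matrix $I$ is itself a feature function, made of the indicators of the points of $\Omega$. From $S=SI$ we get $C(S)=S\,C(I)\,S^T$, and only the matrix $C(I)$ remains to be examined.

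\section{Binary Data Sets}
\label{sec:bin}
We now specialise to itemset features. Nothing in this section is needed for the main result.

\subsection{Itemsets and Parities}
Let $\Omega=\{0,1\}^K$, so that $n=2^K$. An \emph{itemset} is a non-empty set $B$ of coordinates, which are called \emph{items}. Put
\[
S_B(\omega)=\prod_{j\in B}\omega_j,\qquad
\chi_B(\omega)=\prod_{j\in B}(1-2\omega_j),\qquad
T_B=\frac{1-\chi_B}{2}.
\]
Here $S_B$ is the conjunction and $T_B$ the parity of the items in $B$. For a family $\iset F$ of itemsets, $S_{\iset F}$, $\chi_{\iset F}$, and $T_{\iset F}$ denote the feature functions having these components for $B\in\iset F$. The family is \emph{antimonotonic} if it is closed under taking non-empty subsets.

\begin{corollary}
\label{cor:parity}
For an antimonotonic family $\iset F$,
\[
d_{CM}(D_1,D_2\mid S_{\iset F})
=\norm{\chi_{\iset F}(D_1)-\chi_{\iset F}(D_2)}
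=2\norm{T_{\iset F}(D_1)-T_{\iset F}(D_2)}.
\]
\end{corollary}

The arXiv version of \citet[Eq.~4]{tatti07} has $\sqrt2$ in place of $2$, because its Lemma~8 gives the variance of a parity as $\frac12$ rather than $\frac14$. The case $K=1$, $D_1=\{0\}$, $D_2=\{1\}$ confirms the factor $2$ directly from the definition.

\subsection{Characterisation for Itemsets}
Tatti's second characterisation involves only conjunctions. Suppose that, for every finite set of items and every antimonotonic $\iset F$, we have a distance $d(D_1,D_2\mid S_{\iset F})$ whose square is a quadratic form in $\theta_1-\theta_2$. Let $\iset A$ be the family of all itemsets, and assume the following.
\begin{enumerate}
\setcounter{enumi}{2}
\item\label{as:mono} Enlarging $\iset F$ to another antimonotonic family does not decrease $d$.
\item\label{as:dim} Items that occur in no member of $\iset F$ can be deleted from the data without changing $d$.
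\item\label{as:full} There is a constant $c$ such that $d(D_1,D_2\mid S_{\iset A})=c\sqrt{2^K}\norm{p_1-p_2}$ for every $K$.
\end{enumerate}

\begin{theorem}[Tatti's Theorem 9]
\label{thr:itemsets}
Under Assumptions~\ref{as:mono}--\ref{as:full}, we have $d(\cdot,\cdot\mid S_{\iset F})=c\,d_{CM}(\cdot,\cdot\mid S_{\iset F})$ for every antimonotonic $\iset F$.
\end{theorem}

Tatti writes the factor in Assumption~\ref{as:full} as a single constant. We have spelt out the dependence on $K$ that his proof uses when it passes to a smaller set of items.

\section{Related Work}
\label{sec:related}
We now describe the earlier proofs and the origin of the ideas used here. Table~\ref{tab:steps} lists the steps that have been replaced.

\begin{table}[ht!]
\centering
\small
\begin{tabular}{lp{6.3cm}p{3.2cm}}
\toprule
Result & Steps in \citet{tatti07} & Replacement\\
\midrule
Theorem~\ref{thr:formula} & Lagrange multipliers; invertibility of a bordered Gram matrix; computation of a block of its inverse & One projection\\
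\addlinespace
Theorem~\ref{thr:unique} & An entry of $C(S)$ depends on only two features; the dependence is the same in all positions; the diagonal follows the same rule; the rule is bilinear; its kernel has zero row sums & The substitution in Eq.~\ref{eq:key}\\
\addlinespace
Theorem~\ref{thr:itemsets} & A lemma on open sets of attainable frequencies & Explicit data sets\\
\bottomrule
\end{tabular}
\caption{Steps of the original proofs and what replaces them.}
\label{tab:steps}
\end{table}

\subsection{The Original Proofs}
The distance and the three theorems are due to \citet{tatti07}. We keep two of his ideas. One is that invariance under transpositions leaves a matrix with just one diagonal and one off-diagonal value, a standard fact \citep[see also][Lemma~2.4]{dumbgen15}. Assumption~\ref{as:swap} concerns distances, whereas this step concerns a singular matrix. The original proof leaves the passage between the two implicit, and we include it. The other idea is the two-sided bound in the proof of Theorem~\ref{thr:itemsets}.

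\subsection{Equivariant Scatter Matrices}
The closest result in statistics is Theorem~5(a) of \citet{dudley06}. It says that a scatter functional on $n$-point samples, equivariant under all affine maps of a fixed space of dimension at least two, is proportional to the sample covariance. Like our proof, it is phrased in terms of centred data matrices. Its setting differs from ours in two ways. Permutation invariance of the matrix is given from the start, and the dimension cannot change, so the feature function $I$ need not be available. We do not claim to reprove that theorem.

\citet{tyler10} reaches the same conclusion from invertible maps alone, for samples that are affinely independent. The columns of $I$ form such a sample, and our substitution can be read as a reduction to this case. \citet{virta18} allows maps between different dimensions, as Assumption~\ref{as:affine} does, but works with general distributions and uses a continuity condition and the central limit theorem. Determining an equivariant rule from its value at the identity is a familiar device, best known from the Yoneda lemma.

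\subsection{Least Squares and Fourier Analysis}
The projection in the proof of Theorem~\ref{thr:formula} is ordinary least squares, and we claim no novelty for it. The same computation underlies the bound of \citet{hansen91} and the calibration weights of \citet{deville92}. The functions $\chi_B$ are the usual Fourier characters of the Boolean cube \citep{odonnell14}.

\section{Conclusions and Discussion}
\label{sec:concl}
Both parts of Tatti's result become short once a feature function is treated as a matrix. The CM distance is the scaled length of a projection of $p_1-p_2$, and any competing distance is determined by the single matrix $C(I)$. The proof also shows how little of the assumptions is used. Assumption~\ref{as:affine} is applied only to the feature function $I$, and Assumption~\ref{as:swap} only to scalar features and one-point data sets.

\appendix
\section{Proofs}
The first two subsections contain the whole proof of the main result.

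\subsection{Proof of Theorem~\ref{thr:formula}}
\label{prf:formula}
Let $V\subseteq\real^n$ be spanned by $\one$ and the rows of $S$. Then $\mathcal{C}(S,D_i)=p_i+V^\perp$, and the shortest vector of this space is the orthogonal projection of $p_i$ on $V$. Hence, for any $S$, the vector $u_1-u_2$ is the projection of $z=p_1-p_2$ on $V$.

The space $V$ is the orthogonal sum of $\real\one$ and the row space of $\bar S$, and $z$ is orthogonal to $\one$. So $u_1-u_2=\Pi z$, where $\Pi=\bar S^T(\bar S\bar S^T)^{-1}\bar S$ is the projection on that row space. By Eq.~\ref{eq:centre},
\[
n\norm{\Pi z}^2=n\,z^T\Pi z=(\theta_1-\theta_2)^T\Cov[S]^{-1}(\theta_1-\theta_2),
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thr:unique}}
Put $G=C(I)$. Since $S=SI=\bar SI+\mu\one^T$, Assumption~\ref{as:affine} gives
\begin{equation}
\label{eq:key}
C(S)=SGS^T=\bar SG\bar S^T .
\end{equation}
We may suppose that some $C(S)$ is invertible, since otherwise there is nothing to prove. In particular, $G\ne0$.

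Let $P$ be the matrix of the transposition $\sigma$ of two points $x\neq y$. A scalar feature is a row vector $f$, and $f\circ\sigma=fP$. For $D_1=\{x\}$ and $D_2=\{y\}$, Assumption~\ref{as:swap} reads
\[
\frac{(f_x-f_y)^2}{fPGP^Tf^T}=\frac{(f_x-f_y)^2}{fGf^T}
\]
whenever neither denominator vanishes. The numerator and both denominators are non-zero polynomials in $f$. The denominators therefore agree on a dense set, and hence everywhere. As $G$ is symmetric, $PGP^T=G$. Transpositions generate all permutations, so $G=\alpha I+\beta\one\one^T$ for some real $\alpha$ and $\beta$. Eqs.~\ref{eq:centre} and~\ref{eq:key} now give
\[
C(S)=\alpha\bar S\bar S^T=\alpha n\Cov[S]\qquad\text{for every } S .
\]

If $C(S)$ is invertible, then so is $\Cov[S]$, and Theorem~\ref{thr:formula} gives $d_{CM}^2=\alpha n\,d^2$. Such an $S$ is not constant, so $d_{CM}>0$ for some pair of one-point data sets. Thus $\alpha>0$, and we take $c=(\alpha n)^{-1/2}$.\qed

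\subsection{Proof of Corollary~\ref{cor:parity}}
Expand $\chi_B=\prod_{j\in B}(1-2\omega_j)$ and $S_B=\prod_{j\in B}(1-\chi_{\{j\}})/2$. As $\iset F$ is antimonotonic, this shows that $S_{\iset F}$ and $\chi_{\iset F}$ are affine functions of each other. They thus have the same space $V$ in Section~\ref{prf:formula}, and so the same CM distance.

Flipping one item of $B$ changes the sign of $\chi_B$, so $\chi_B$ has mean zero. Also $\chi_B^2=1$, and $\chi_B\chi_E=\chi_{B\triangle E}$ for $B\ne E$. Hence $\Cov[\chi_{\iset F}]=I$. Theorem~\ref{thr:formula} gives the first equality, and $\chi_B=1-2T_B$ gives the second.\qed

\subsection{Proof of Theorem~\ref{thr:itemsets}}
For any family $\iset H$ put $\gamma_{\iset H}=\chi_{\iset H}(D_1)-\chi_{\iset H}(D_2)$. Since $S_{\iset F}$ is an affine function of $\chi_{\iset F}$, we have $d(D_1,D_2\mid S_{\iset F})^2=\gamma_{\iset F}^TQ\gamma_{\iset F}$ for a symmetric matrix $Q$. By Corollary~\ref{cor:parity} it is enough to show that $Q=c^2I$.

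The vector $\one$ and the $n-1$ characters are orthogonal, so $V=\real^n$ and $u_i=p_i$ for the family $\iset A$. Assumption~\ref{as:full} therefore says that $d=c\,d_{CM}=c\norm{\gamma_{\iset A}}$ for this family. Fix $B\in\iset F$ and let $\iset R$ consist of the non-empty subsets of $B$. After deleting the items outside $B$ by Assumption~\ref{as:dim}, we get in the same way $d=c\norm{\gamma_{\iset R}}$ for the family $\iset R$. Assumption~\ref{as:mono} now yields
\begin{equation}
\label{eq:squeeze}
c^2\norm{\gamma_{\iset R}}^2\le\gamma_{\iset F}^TQ\gamma_{\iset F}\le c^2\norm{\gamma_{\iset A}}^2 .
\end{equation}

Take $D_2=\Omega$, so that $\chi_{\iset A}(D_2)=0$. The half-cube $H_B^\pm=\{\omega\mid\chi_B(\omega)=\pm1\}$ has empirical distribution $(1\pm\chi_B)/n$. By orthogonality $\chi_{\iset A}(H_B^\pm)=\pm e_B$, where $e_B$ is the unit vector indexed by $B$. With $D_1=H_B^+$, Eq.~\ref{eq:squeeze} gives $Q_{BB}=c^2$, and this holds for every $B\in\iset F$.

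For distinct $B,E\in\iset F$, let $D_1$ be the multiset union of $H_B^+$ and $H_E^\pm$. Then $\gamma_{\iset A}=(e_B\pm e_E)/2$, and the upper bound in Eq.~\ref{eq:squeeze} becomes $2c^2\pm2Q_{BE}\le2c^2$. Both signs are allowed, so $Q_{BE}=0$.\qed

\end{document}
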